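# DPrice: Optimal Privacy Budget Scheduling and the Cost of Additive Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems for differential privacy (DP) schedule privacy budget like a computing resource. Unlike CPU or memory, this resource is not additive: the workloads that fit in an $(\epsilon,\delta)$ budget form a nonconvex set. We determine what this costs. Every mechanism can be given a price so that all $(\epsilon,\delta)$-DP workloads cost at most 1, and every fully adaptive workload of cost at most 1 is $(2.692\epsilon,O(\delta))$-DP. The best possible factor is $1+h$, where $h=1.69103\ldots$ is the harmonic constant of bin packing.

We then settle the approximability of multi-block privacy scheduling with small tasks. With budget $(\kappa\epsilon,O(\delta))$, the fraction of the $(\epsilon,\delta)$ optimum that a scheduler can guarantee is exactly $\kappa-h$, clipped to $[0,1]$. Under Rényi accounting it is exactly $\kappa-1$, clipped in the same way. A polynomial-time online scheduler approaches these values when tasks arrive in random order. Exceeding them is impossible online and NP-hard offline.

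## 1 Introduction

An organization that trains many models on the same users has a finite privacy budget to divide among them. Sage [21], PrivateKube [22] and Cohere [19] split the data into blocks, give each block a budget, and let a scheduler choose which tasks run. Spent budget never returns, so the scheduler's choices limit how much can ever be learned from the data.

Tholoniat et al. [28] formalized this choice as the *privacy knapsack* problem. They observed that Rényi DP (RDP) gives it an unusual constraint: every block must be within budget at *some* Rényi order. They proved NP-hardness, gave a fully polynomial approximation scheme for one block, and excluded such a scheme for two. Their scheduler, DPack, performs well experimentally but has no efficiency guarantee for multiple blocks or online arrivals. Exact accounting admits more workloads than RDP, and there even computing the composed guarantee is #P-hard [25].

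This leaves two questions. How far is privacy from an ordinary additive resource? How efficiently can it be scheduled? The answers depend on the sequence $\nu_1=1$, $\nu_{t+1}=\nu_t(\nu_t+1)$ and the constant

$$h=\sum_{t\ge1}\frac1{\nu_t}=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots$$

We first prove a composition theorem for arbitrary mechanisms. A single additive price matches exact accounting on every workload, up to a factor $1+h+\eta$ in $\epsilon$ for any $\eta>0$, and a constant factor in $\delta$. No system of additive counters, however many it uses, improves on $1+h$.

We then find the whole trade-off between privacy and efficiency. The table shows the best guaranteed fraction of the optimum for small tasks, when the scheduler may spend $\kappa\epsilon$ and the optimum spends $\epsilon$.

| Accounting | No positive fraction | Intermediate range | Full efficiency |
|---|---|---|---|
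| RDP | $\kappa=1$ | $\kappa-1$ | $\kappa\ge2$ |
| Exact | $\kappa\le1.691\ldots$ | $\kappa-1.691\ldots$ | $\kappa\ge2.691\ldots$ |

Ordinary knapsacks with equally small tasks can be solved almost optimally with no extra capacity. The losses in the table therefore come from privacy composition itself. The hard instances use only Laplace and subsampled Laplace mechanisms.

§2 gives the model. §3 presents the prices, the scheduler and the matching limits. §4 discusses their scope, §5 reviews related work, and §6 concludes. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Threat Model

A trusted curator holds disjoint data blocks. Neighboring datasets differ by adding or removing one record in one block. The adversary sees all outputs. In a *fully adaptive* interaction, it also chooses each of finitely many tasks, including their privacy characteristics, after seeing earlier outputs.

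### 2.2 DP Background

**Mechanisms.** We describe a mechanism by a pair $M=(P,Q)$ of output distributions, with and without the record, and write $M^{\mathsf T}=(Q,P)$. It suffices that the actual pairs be post-processings of the declared one [30], since the adversary could apply the post-processing itself.

The *privacy loss* is $X=\log(dP/dQ)$, sampled under $P$. It takes values in $(-\infty,\infty]$ and satisfies $\mathbb E e^{-X}\le1$. Define

$$\delta_M(\epsilon)=\sup_G\{P(G)-e^\epsilon Q(G)\}=\mathbb E(1-e^{\epsilon-X})_+ .$$

Then $M$ is $(\epsilon,\delta)$-DP when $\delta_M(\epsilon)$ and $\delta_{M^{\mathsf T}}(\epsilon)$ are both at most $\delta$.

**Accounting.** A *workload* is a finite multiset of mechanisms. *Exact accounting* accepts it at $(\epsilon,\delta)$ if the product of its pairs is $(\epsilon,\delta)$-DP. *RDP accounting* [23] accepts it if

$$\exists\alpha>1:\qquad \sum_i d_{M_i}(\alpha)\le\epsilon-\frac{\log(1/\delta)}{\alpha-1},\tag{1}$$

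where $d_M(\alpha)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$ and $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E e^{(\alpha-1)X}$. The function $d_M$ is nonnegative and nondecreasing. Under either accounting, removing mechanisms preserves acceptance.

### 2.3 Privacy Scheduling Background

**The privacy knapsack.** Task $i$ has weight $w_i\ge0$ and runs mechanism $M_{ij}$ on block $j$. On blocks it does not request, this mechanism is trivial ($P=Q$). A schedule is a set of tasks, and it is accepted if its workload on every block is accepted. Let OPT be the largest weight of a schedule accepted at $(\epsilon,\delta)$. With Eq. 1, this is the problem of [28] with all orders available.

An instance is *$s$-sparse* if each task requests at most $s$ blocks. It is *$B$-small* if $B$ copies of any one $M_{ij}$ are accepted at $(\epsilon,\delta)$.

**Schedulers.** Schedulers may be randomized. An *offline* scheduler sees the whole instance. An *online* scheduler knows the number of tasks, sees them in uniformly random order, and decides irrevocably on each arrival. As with RDP curves in [28], the per-mechanism numbers that a scheduler uses are declared in its input.

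**Attainable efficiency.** Fix $\epsilon>0$, $\kappa\ge1$ and an accounting method. Efficiency $\rho$ is *attainable* if there are constants $\beta>0$ and $C\ge1$ with the following property. For every $\delta\in(0,1/C)$, some scheduler, on every $s$-sparse, $B$-small instance with $\log(2s)\le\beta B$:

- always returns a schedule accepted at $(\kappa\epsilon,C\delta)$, and
- obtains expected weight at least $\rho\cdot\mathrm{OPT}$.

The number of blocks is unrestricted. The condition on $s$ and $B$ is the usual one under which the indivisibility of tasks becomes negligible.

## 3 Optimal Privacy Scheduling

Let $\tau=1$ for RDP accounting and $\tau=h$ for exact accounting.

**Property 1 (Main theorem).** *For every $\epsilon>0$ and $\kappa\ge1$, the supremum of attainable efficiencies is*

$$\min\{1,(\kappa-\tau)_+\}.$$

*This holds for online schedulers, with or without a polynomial time bound. Unless $\mathrm{NP}=\mathrm{RP}$, it also holds for polynomial-time offline schedulers.*

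We construct additive prices in §3.1 and §3.2, schedule with them in §3.3, and prove optimality in §3.4.

### 3.1 Additive Prices Under RDP Accounting

For RDP, one order chosen without looking at the workload suffices.

**Property 2.** *Let $\alpha_0=1+\log(1/\delta)/\epsilon$ and $\pi(M)=d_M(\alpha_0)/\epsilon$. A workload accepted by Eq. 1 at $(\epsilon,\delta)$ has total price at most 1. A workload of total price at most $\rho$ is accepted at $((1+\rho)\epsilon,\delta)$.*

*Proof.* An order satisfying Eq. 1 makes the right side nonnegative, so it is at least $\alpha_0$. Monotonicity gives $\sum_i d_{M_i}(\alpha_0)\le\epsilon$. For the second claim, the capacity at $\alpha_0$ with budget $(1+\rho)\epsilon$ is $\rho\epsilon$. ∎

The order is fixed in advance, so the privacy guarantee survives full adaptivity [4]. With a finite grid of orders, the same proof works for the least grid order that is at least $\alpha_0$.

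### 3.2 Additive Prices Under Exact Accounting

Rényi divergences cannot serve as prices here, since an $(\epsilon,\delta)$-DP mechanism can have infinite divergence at every order.

**Property 3 (Additive composition).** *For every $\eta>0$ there is $C$ such that the following holds. For all $\epsilon>0$ and $\delta\in(0,1)$ there is a price $\pi(M)\in[0,\infty]$, determined by the law of the privacy loss and zero on trivial mechanisms, such that:*

*(a) If the product $M$ of $M_1,\dots,M_n$ has $\delta_M(\epsilon)\le\delta$, then $\sum_i\pi(M_i)\le1$.*

*(b) For $\rho\in[0,1]$, the transcript $M$ of any fully adaptive interaction whose total price never exceeds $\rho$ satisfies $\delta_M((h+\rho+\eta)\epsilon)\le C\delta$.*

Two-sided DP follows by keeping one counter for $\pi(M)$ and one for $\pi(M^{\mathsf T})$. For symmetric mechanisms the counters coincide.

**Where $h$ comes from.** A budget tolerates $k$ losses of size $\epsilon/k$. It can therefore hold many tasks that incur such a loss with total probability about $\delta^{1/(k+1)}$. Now take one task from each of the workloads with $k=1,2,6,42,\dots$. Together these tasks use almost none of any additive budget. However, every partial sum of $\frac12+\frac13+\frac17+\frac1{43}+\cdots$ is below 1. All their losses thus occur together with probability far above $\delta$, and they add up to nearly $h\epsilon$. Property 3 says that no mixture is worse.

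**The price.** Choose $\gamma\le\min\{1/10,\eta/15\}$ with $1/\gamma$ an integer, and set

$$K=\gamma^{-2},\quad K'=\gamma^{-5},\quad \epsilon'=(1+\gamma)\epsilon,\quad q=\frac{\delta}{1-e^{-\gamma\epsilon}},\quad \ell=\log\frac1q,\quad\theta=\frac{\ell}{1+2\gamma}.$$

Assume $q\le q_0:=(\gamma^3/16)^K$. Appendix A.3 reduces the other case to this one. For a mechanism with loss $X$, put

$$Z=X/\epsilon',\qquad p_k=\Pr(Z>1/k),\qquad b=\mathbb E[(1-e^{-X})\mathbf 1_{Z>1}].$$

The mechanism is *light* if $p_k\le q^{1/k}$ for $k=1,\dots,K$, and *heavy* otherwise.

- For a light mechanism, let $Y=Z\mathbf 1_{Z\le1/K}$ and set
$$u=\Big(\tfrac1\theta\log\mathbb E e^{\theta Y}\Big)_+,\qquad v=\sum_{k=1}^K q^{-1/k}p_k.$$
- For a heavy mechanism, let $\sigma>0$ be the least number with $\Pr(Z>\sigma+1/k)\le q^{1/k}$ for $k=1,\dots,K'$, or $\infty$ if there is none. Set $u=\sigma+1/K'$ and $v=0$.

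The price is

$$\pi=\frac1{1+7\gamma}\Big(u+\frac{\gamma}{4K^2}\,v+\frac{\gamma^2}{4\delta}\,b\Big).\tag{2}$$

The term $u$ charges for accumulating loss, $v$ for rare jumps, and $b$ for single losses above the budget. Appendices A.1–A.3 prove Property 3.

### 3.3 DPrice Algorithm

Given $\rho\in(0,1]$, DPrice replaces the privacy constraints by the ordinary knapsack constraints

$$\sum_i\pi(M_{ij})x_i\le\rho,\qquad\sum_i\pi(M_{ij}^{\mathsf T})x_i\le\rho\qquad\text{for every block }j.\tag{3}$$

It then runs the online packing algorithm of Kesselheim et al. [17, Theorem 3]. That algorithm runs in polynomial time and always returns a feasible integral solution. Suppose each column has at most $d\ge2$ nonzero entries and each capacity is at least $B'$ times every entry in its row. In random order, the algorithm then obtains in expectation a $1-O(\sqrt{(\log d)/B'})$ fraction of the fractional optimum. Offline, DPrice shuffles the tasks first.

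**Property 4.** *On $s$-sparse, $B$-small instances, DPrice obtains expected weight at least*

$$\Big(1-O\Big(\sqrt{\tfrac{\log(2s)}{\rho B}}\Big)\Big)\rho\cdot\mathrm{OPT}.$$

*Its schedule is accepted at $((1+\rho)\epsilon,\delta)$ under RDP accounting, and at $((h+\rho+\eta)\epsilon,C\delta)$ under exact accounting. The corresponding DP guarantees hold even for fully adaptive arrivals.*

*Proof.* By Properties 2 and 3(a), an optimal schedule scaled by $\rho$ is a fractional solution of Eq. 3. Applied to $B$ copies of one mechanism, the same properties bound each price by $1/B$. We can thus take $d=2s$ and $B'=\rho B$. Eq. 3 is never violated, so §3.1 and Property 3(b) give the remaining claims. ∎

Hence every efficiency below $\min\{1,\kappa-\tau\}$ is attainable, online and in polynomial time.

### 3.4 Limits on Efficiency

All our impossibility results use one family of conflicting mechanisms.

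**Property 5.** *Let $\epsilon>0$, $\kappa\ge1$ and $(\kappa-\tau)_+<\rho<1$. There is an integer $r\ge1$ such that, for every integer $B\ge1$, every $C\ge1$ and all sufficiently small $\delta$, there are a Laplace mechanism $M_0$ and subsampled Laplace mechanisms $M_1,\dots,M_r$ for which:*

*(i) $B$ copies of any one $M_t$, $0\le t\le r$, are accepted at $(\epsilon,\delta)$;*

*(ii) one copy each of $M_1,\dots,M_r$ together with $\lceil\rho B\rceil$ copies of $M_0$ is rejected at $(\kappa\epsilon,C\delta)$;*

*(iii) $4B$ copies of $M_0$ are rejected at $(\kappa\epsilon,C\delta)$.*

The proof is in Appendix A.4. A first consequence is that the constants in Properties 2 and 3 are sharp.

**Property 6.** *Fix $\epsilon>0$, $1\le\kappa<1+\tau$ and $C\ge1$. For small enough $\delta$, any system of linear constraints on the multiplicities of mechanisms that admits all workloads accepted at $(\epsilon,\delta)$ also admits one rejected at $(\kappa\epsilon,C\delta)$.*

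*Proof.* Apply Property 5 with $B\ge r/(1-\rho)$. Average the workloads in (i), with weight $1-r/B$ on the one for $M_0$ and $1/B$ on each other one. The result has $B-r\ge\rho B$ copies of $M_0$ and one copy of each other mechanism. It satisfies the linear constraints, and (ii) rejects it. ∎

Schedulers need not use linear constraints, but this freedom does not improve their guarantees (proofs in Appendices A.5 and A.6).

**Property 7.** *Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time offline schedulers attain no efficiency above $\min\{1,(\kappa-\tau)_+\}$, even with unit weights.*

**Property 8.** *Online schedulers attain no efficiency above $\min\{1,(\kappa-\tau)_+\}$, even with unit weights and unlimited computation.*

Properties 4, 7 and 8 together prove Property 1.

## 4 Applicability

**Large tasks.** Property 3 makes no assumption on task size. With budget $((1+h+\eta)\epsilon,C\delta)$, any multidimensional knapsack algorithm applied to Eq. 3 with $\rho=1$ keeps its approximation ratio against the exact-accounting optimum. This gives a polynomial-time approximation scheme for a fixed number of blocks [6]. It also gives one for any number of blocks when each task runs one symmetric mechanism on consecutive blocks, because Eq. 3 is then unsplittable flow on a path [8].

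**Constants.** The RDP scheduler loses nothing in $\delta$. For exact accounting, our proof gives $C=\exp(O(\eta^{-5}\log(1/\eta)))$ for small $\eta$. This does not depend on $\epsilon$, $\delta$ or the workload, but it is far too large for values such as $\delta=10^{-7}$. The exact-accounting results describe the limit as $\delta\to0$.

**Heterogeneity.** The hard instances use small $\delta$ and let a task run different mechanisms on different blocks, as the formulation in [28] allows. They are consistent with the good behavior of DPack on measured workloads. We do not determine the optimal ratio when each task must use one mechanism on all its blocks.

## 5 Related Work

**Privacy scheduling.** The problem and its Rényi constraint are from DPack [28], the closest earlier work. Property 7 at $\kappa=1$ strengthens its hardness results to exclude every constant ratio, even for small tasks. PrivateKube [22] targets fairness, and Cohere [19] solves an integer program. We know of no earlier tight multi-block or online ratio. Comparing against an optimum with fewer resources follows Kalyanasundaram and Pruhs [15].

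**Composition and filters.** Optimal composition is studied in [14, 25], and privacy filters in [4, 11]. Stopping according to exact accounting can fail under full adaptivity [27, 29]. The nearest result to Property 3 is by Regehr et al. [27]. They bound exact accounting for symmetric queries using one additive counter per loss scale. Their loss is polylogarithmic in $1/\epsilon$, $1/\delta$ and the number of queries. Property 3 covers all mechanisms, loses only constants, and has the optimal factor in $\epsilon$.

**Stochastic packing and bin packing.** Pricing a random demand by its log moment generating function is the idea of effective bandwidth [16]. Kleinberg, Rabani and Tardos [18] combine it with a separate charge for large values. The restart argument in Lemma 2 is of Hoffmann-Jørgensen type [10]. The constant $h$ and the inequality in Lemma 4 are classical in bin packing [2, 20]. Lemma 3 adapts the standard solution of an olympiad problem [12].

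**Lower-bound techniques.** Appendix A.4 uses a mixture decomposition that appears in Ghazi and Issa [7]. The offline bound uses label cover [3, 26] with a standard list-decoding step. The online bound builds on the hidden-best-group construction of Babaioff, Immorlica and Kleinberg [1].

## 6 Conclusions

Up to a constant factor in $\delta$, privacy can be managed as an additive resource at a cost of exactly $1+h=2.691\ldots$ in $\epsilon$. Relative to RDP accounting, the cost is exactly 2. Below these thresholds, the best guaranteed efficiency falls linearly to zero. Along the whole trade-off, fixed prices and an ordinary packing algorithm are optimal in the worst case. Practical constants for the exact-accounting price remain open.

## A Formal Proofs

### A.1 Consequences of Fitting in the Budget

In A.1 and A.2, fix a workload satisfying the hypothesis of Property 3(a). Let $P$ and $Q$ be its product distributions. Probabilities are under $P$ unless stated otherwise, and the $Z_i$ are independent. The assumption $q\le q_0$ gives $4Kq^{1/K}\le\gamma/4$ and $\ell\ge9/\gamma^2$.

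**Lemma 1.**

*(i) For any list of distinct tasks, the probability that some partial sum of their $Z_i$ exceeds 1 is at most $q$.*

*(ii) For $k\le K$, fewer than $k$ tasks have $p_k>q^{1/k}$. The sum of $p_k$ over the other tasks is at most $4kq^{1/k}$.*

*(iii) $\sum_i b_i\le4\delta/\gamma$.*

*Proof.* (i) Let $G$ be the event. Splitting it by the first index at which the sum exceeds 1 gives $Q(G)\le e^{-\epsilon'}P(G)$. Hence $\delta\ge(1-e^{-\gamma\epsilon})P(G)$.

For the other parts, let $F(x)=1-\prod_i(1-x_i)$ for a nonnegative vector $x$ with $\mu=\sum_i x_i\in(0,1)$. Between $0$ and $x$, every partial derivative of $F$ lies in $[1-\mu,1]$. For $0<t\le1$, this gives $(1-\mu)t\mu\le F(tx)\le t\mu$ and $t\frac{d}{dt}\log F(tx)\ge1-\mu$. Integrating,

$$F(tx)\le t^{1-\mu}F(x).\tag{4}$$

(ii) If $k$ tasks had $p_k>q^{1/k}$, their sum would exceed 1 with probability above $q$, contradicting (i).

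Suppose the sum over the other tasks exceeds $4kq^{1/k}$. Greedily form $k$ disjoint groups of them, each with total $p_k$ in $[3q^{1/k},4q^{1/k}]$. Each total is at most $\gamma/4$. Let $G$ be the event that every group contains a task with $Z_i>1/k$.

Since $Q(Z_i>1/k)\le e^{-\epsilon'/k}P(Z_i>1/k)$, applying Eq. 4 to each group gives

$$Q(G)\le e^{-(1-\gamma/4)\epsilon'}P(G)\le e^{-(1+\gamma/2)\epsilon}P(G).$$

Thus $P(G)\le\delta/(1-e^{-\gamma\epsilon/2})\le2q$. But $P(G)\ge(3(1-\gamma/4))^kq>2q$, a contradiction.

(iii) Let $x_i=P(Z_i>1)$ and $x_i'=Q(Z_i>1)$. Part (ii) gives $\sum_i x_i\le4q$. Also

$$b_i=x_i-x_i'\ge(e^{\epsilon'}-1)x_i'\ge(1+\gamma)(e^\epsilon-1)x_i'.$$

Using the event that some $Z_i>1$,

$$\delta\ge F(x)-F(x')-(e^\epsilon-1)F(x')\ge\Big(1-4q-\frac1{1+\gamma}\Big)\sum_i b_i\ge\frac\gamma4\sum_i b_i.\qquad∎$$

### A.2 Proof of Property 3(a)

Lemma 1 gives $\sum v_i\le4K^2$ and $\sum b_i\le4\delta/\gamma$. By Eq. 2, it suffices to prove $\sum u_i\le1+5\gamma$.

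Let $\mathcal H$ be the set of heavy tasks, so $|\mathcal H|\le K^2$ by Lemma 1(ii). Each $\sigma_i$ is finite, because $\Pr(Z_i>1)\le q$. Choose any $\sigma_i'\in(0,\sigma_i)$. By minimality of $\sigma_i$, some integer $k_i$ satisfies

$$\Pr(Z_i>\sigma_i'+1/k_i)>q^{1/k_i},\tag{5}$$

and Lemma 1(i) forces $k_i\ge2$. For $A\subseteq\mathcal H$, write $y(A)=\sum_{i\in A}1/k_i$ and $\sigma'(A)=\sum_{i\in A}\sigma_i'$. Put

$$\Lambda=\sum_{i\text{ light}}\tfrac1\theta\log\mathbb E e^{\theta Y_i}.$$

**Lemma 2.** *If $y(A)\le1$, then $\sigma'(A)<1-y(A)$. If $y(A)\le1-\gamma$, then also $\Lambda+\sigma'(A)\le1-y(A)+\gamma$.*

*Proof.* The first claim is trivial for empty $A$. Otherwise, Eq. 5 shows that $\sum_{i\in A} Z_i>y(A)+\sigma'(A)$ with probability greater than $q^{y(A)}\ge q$. Lemma 1(i) then gives the claim.

For the second claim, let $c=1-y(A)\ge\gamma$ and $x=c-\sigma'(A)\in(0,c]$. With probability at least $q^{1-c}$, the tasks in $A$ contribute at least $1-x$. List them first, followed by any list of light tasks. We have $Y_i\le Z_i$. By independence and Lemma 1(i), the probability that some partial sum of the listed $Y_i$ exceeds $x$ is at most $q^c$.

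Now sum all light $Y_i$ in a fixed order, restarting the sum whenever it exceeds $x$. Each completed segment contributes at most $x+\gamma^2$, because $Y_i\le1/K=\gamma^2$. Conditionally on the past, each further segment is completed with probability at most $q^c$. Therefore

$$\Pr\Big(\sum Y_i>j(x+\gamma^2)\Big)\le q^{cj}\qquad(j=1,2,\dots).$$

Since $x+\gamma^2\le(1+\gamma)c$, we have $e^{\theta(x+\gamma^2)}q^c\le e^{-\ell\gamma^2/2}\le1/2$. Hence

$$e^{\theta\Lambda}\le\sum_{j\ge0}e^{\theta(j+1)(x+\gamma^2)}q^{cj}\le2e^{\theta(x+\gamma^2)}.$$

So $\Lambda\le x+\gamma^2+(\log2)/\theta\le x+\gamma$. ∎

In particular, no set $A$ has $y(A)=1$. To combine the bounds for different sets, we pack the numbers $1/k_i$ into bins.

**Lemma 3.** *Take a nonempty finite multiset of unit fractions, each at most $1/2$, with no subcollection summing to exactly 1. It can be partitioned into bins of capacity 1 so that the unused space in all bins but the last totals at most $1/2$.*

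*Proof.* Repeatedly merge two items of size $1/(2j)$ into one of size $1/j$. No subcollection ever sums to 1. At the end there is at most one item of size $1/(2j)$, and there are at most $2j-2$ of size $1/(2j-1)$. For each $j$, these items fit together in one bin.

Fill bins one at a time, scanning the remaining items in decreasing order and taking each one that fits. By induction, no item of size at least $1/(2j)$ remains after bin $j$. If $N$ bins are used, an item in the last bin has size at most $1/(2N-1)$ and fits in no earlier bin. The earlier bins thus have total unused space at most $(N-1)/(2N-1)<1/2$. ∎

We claim that

$$\Lambda+\sigma'(\mathcal H)\le1+3\gamma.\tag{6}$$

If $y(\mathcal H)\le1-\gamma$, this follows from Lemma 2. Otherwise, partition $\mathcal H$ by Lemma 3 and let $D$ be the last bin. The first claim of Lemma 2, applied to the other bins, gives $\sigma'(\mathcal H\setminus D)\le1/2$.

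If $y(D)\le1-\gamma$, start with $A=D$. If not, then $\sigma'(D)<\gamma$, and we start with $A=\emptyset$. While $y(A)<1/2-\gamma$, add a heavy task to $A$. Items have size at most $1/2$, so we finish with $1/2-\gamma\le y(A)\le1-\gamma$. Lemma 2 now gives

$$\Lambda+\sigma'(D)\le\Lambda+\sigma'(A)+\gamma\le\tfrac12+3\gamma.$$

This proves Eq. 6. Letting $\sigma_i'\uparrow\sigma_i$ and using $|\mathcal H|/K'\le\gamma$ yields $\Lambda+\sum_{i\in\mathcal H}u_i\le1+4\gamma$.

It remains to account for the positive part in the definition of $u$. For a light task, $\mathbb E e^{-X}\le1$ implies

$$\mathbb E e^{-\epsilon'Y}\le1+\mathbb E[(1-e^{-X})\mathbf 1_{Z>1/K}]\le1+\epsilon'p_K+b.$$

By Jensen's inequality and $e^{-z}\ge1-z$,

$$\tfrac1\theta\log\mathbb E e^{\theta Y}\ge\mathbb EY\ge-p_K-b/\epsilon'.$$

By Lemma 1 and $\delta\le q\gamma\epsilon'$, taking positive parts adds at most $4Kq^{1/K}+4q\le\gamma$ in total. Hence $\sum u_i\le1+5\gamma$. ∎

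### A.3 Proof of Property 3(b)

The recursion for $\nu_t$ gives the identity

$$\sum_{t<j}\frac1{\nu_t+1}=1-\frac1{\nu_j}.\tag{7}$$

**Lemma 4.** *If finitely many integers $k_i\ge2$ satisfy $\sum_i1/k_i<1$, then*

$$\sum_i\frac1{k_i-1}-\sum_i\frac1{k_i}\le h-1.$$

*Proof.* The left side is $\sum_i1/(k_i(k_i-1))$, and $h-1=\sum_{t\ge1}1/\nu_{t+1}$. Sort the $k_i$ increasingly. A term with $k_i=\nu_i+1$ equals $1/\nu_{i+1}$, so we are done if all terms have this form.

Otherwise let $j$ be the first exception. Eq. 7 gives $\sum_{i\ge j}1/k_i<1/\nu_j$, so $k_j\ge\nu_j+2$. The terms with $i\ge j$ then total at most $1/((\nu_j+1)\nu_j)=1/\nu_{j+1}$. ∎

Consider an interaction of total price at most $\rho\le1$. Its privacy loss is $S=\sum X_i$. Given the past and the adversary's coins, $X_i$ has the loss distribution of the chosen mechanism. On every path, Eq. 2 gives

$$\sum u_i\le(1+7\gamma)\rho\le2,\qquad\sum v_i\le8K',\qquad\sum b_i\le8\delta/\gamma^2 .$$

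In particular, there are at most $2K'$ heavy tasks.

**Classes.** Set $Y_i=u_i$ for heavy tasks. An outcome with $Z_i\le1$ has *class $k$* in two cases:

- the task is light, $2\le k\le K$, and $\frac1k<Z_i\le\frac1{k-1}$;
- the task is heavy, $2\le k\le K'$, and $\frac1k<Z_i-\sigma_i\le\frac1{k-1}$.

For an outcome of class $k$, set $J_i=1/k$ and $H_i=1/(k-1)$. For every other outcome, set both to zero. In all cases,

$$Z_i\mathbf 1_{Z_i\le1}\le Y_i+H_i.\tag{8}$$

**An exponential moment.** Let $t\in\{0,\theta\}$. For a light task, $\mathbb E e^{t(Y_i-u_i)}\le1$, and $Y_i=0$ on outcomes that have a class. For a heavy task, $Y_i-u_i=0$, and class $k$ has probability at most $q^{1/k}$. Conditionally on the past, therefore,

$$\mathbb E e^{t(Y_i-u_i)+\ell J_i}\le\begin{cases}1+v_i&\text{for a light task},\\1+K'&\text{for a heavy task}.\end{cases}$$

Dividing each factor by its bound and multiplying over rounds gives a supermartingale. On every path the bounds multiply to at most $e^W$, where $W=8K'+2K'\log(1+K')$. Put

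$$J=\sum J_i,\qquad H=\sum H_i,\qquad V=\frac{\big(\sum(Y_i-u_i)\big)_+}{1+2\gamma},\qquad T=V+J.$$

Then $e^{\ell T}\le e^{\ell J}+e^{\theta\sum(Y_i-u_i)+\ell J}$, so $\mathbb E e^{\ell T}\le2e^W$.

**The privacy bound.** Let $S'=\sum X_i\mathbf 1_{Z_i\le1}$, and define

$$\epsilon^*=\epsilon'\big((1+7\gamma)\rho+(1+2\gamma)h\big)\le(h+\rho+15\gamma)\epsilon,\qquad f(z)=(1-e^{\epsilon^*-z})_+ .$$

By Eq. 8, $S'-\epsilon^*\le\epsilon'(1+2\gamma)(V+H-h)$.

If $T<1$, then $J<1$ and $V<1-J$. Lemma 4 gives $V+H\le h$, so $f(S')=0$.

If $T\ge1$, then $H\le2J$ gives $S'-\epsilon^*\le3\epsilon T$. Also $T\le e^{\ell(T-1)}=qe^{\ell T}$.

In both cases, $f(S')\le3\min\{\epsilon,1\}\,q\,e^{\ell T}$. Since $\min\{\epsilon,1\}\,q\le2\delta/\gamma$, we obtain $\mathbb Ef(S')\le12e^W\delta/\gamma$.

Finally, $f(z+x)\le f(z)+1-e^{-x}$ for $x\in[0,\infty]$. Restoring the omitted losses gives

$$\delta_M(\epsilon^*)=\mathbb Ef(S)\le\mathbb Ef(S')+\mathbb E\sum b_i\le\Big(\frac{12e^W}{\gamma}+\frac8{\gamma^2}\Big)\delta=:C_0\delta.$$

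**The case $q>q_0$.** If $\delta>q_0/2$, both parts of Property 3 hold with $\pi=0$ and $C\ge2/q_0$.

Otherwise choose $\epsilon_1>\epsilon$ with $1-e^{-\gamma\epsilon_1}=\delta/q_0$, so that $\epsilon_1\le2\delta/(\gamma q_0)$. Use the price for $(\epsilon_1,\delta)$. Part (a) holds because $\delta_M$ is nonincreasing. Part (b) for $\epsilon_1$ gives $\delta_M(5\epsilon_1)\le C_0\delta$. The function $\delta_M$ is 1-Lipschitz, so $\delta_M(0)\le(C_0+10/(\gamma q_0))\delta$.

Thus $C=C_0+10/(\gamma q_0)$ works in every case. ∎

### A.4 Proof of Property 5

For $a>0$ and $p\in(0,1]$, let $\mathrm{SL}(a,p)$ be the Laplace mechanism [5] subsampled at rate $p$:

$$Q=\mathrm{Lap}(0,1),\qquad P=(1-p)\,\mathrm{Lap}(0,1)+p\,\mathrm{Lap}(\Delta,1),\qquad 1-p+pe^\Delta=e^a.$$

We use two facts about it.

**(L1)** $|X|\le a$, and $\Pr(X=a)\ge p/2$.

The likelihood ratio lies between $1-p+pe^{-\Delta}\ge e^{-a}$ and $e^a$. It equals $e^a$ on $[\Delta,\infty)$.

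**(L2)** For some $p'\le p\coth(a/2)$, we can write $P=(1-p')R+p'P'$ and $Q=(1-p')R+p'Q'$, where $(P',Q')$ is $(a,0)$-DP.

Working with densities, let $D=|P-Q|/(e^a-1)$, which is at most $\min\{P,Q\}$ by (L1). Take $p'P'=(P-Q)_++D$ and $p'Q'=(Q-P)_++D$. Both have mass $\mathrm{TV}(P,Q)\coth(a/2)$, and $\mathrm{TV}(P,Q)\le p$.

Below, asymptotic notation refers to $\delta\to0$ with all other parameters fixed. Note that $\kappa<\tau+\rho<3$.

**Exact accounting.** Choose $r$ with $\rho+\sum_{t\le r}1/\nu_t>\kappa$. Let $M_0=\mathrm{SL}(\epsilon/B,1)$. For $1\le t\le r$, let $M_t=\mathrm{SL}(a_t,p_t)$, where

$$a_t=\epsilon/\nu_t,\qquad p_t=\delta^{1/(\nu_t+1)}\tanh(a_t/2)/B.$$

Part (i) for $M_0$ is basic composition. For $t\ge1$, decompose each of the $B$ copies by (L2). More than $\nu_t$ copies use $(P',Q')$ with probability at most $(Bp')^{\nu_t+1}\le\delta$. Conditionally on any other choice of components, the composition is $(\epsilon,0)$-DP. This proves (i).

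For (ii), consider the event that every mechanism takes its largest loss. The total loss is then at least $(\rho+\sum_{t\le r}1/\nu_t)\epsilon$, which exceeds $\kappa\epsilon$ by a constant. By (L1) and Eq. 7, the event has probability $\Omega(\delta^{1-1/\nu_{r+1}})$. Hence the product $M$ has $\delta_M(\kappa\epsilon)=\Omega(\delta^{1-1/\nu_{r+1}})$, which exceeds $C\delta$ for small $\delta$.

For (iii), the loss equals $4\epsilon$ with probability at least $2^{-4B}$.

**RDP accounting.** Take $r=1$. Choose $a\in[3\epsilon/4,\epsilon)$ with $(1+\rho)a>\kappa\epsilon$. Let

$$M_0=\mathrm{SL}(a/B,1),\qquad M_1=\mathrm{SL}\big(a,\ \delta\tanh(a/2)/B\big).$$

Write $L=\log(1/\delta)$ and $\lambda=\alpha-1$.

For (i), $B$ copies of $M_0$ have total divergence at most $a<\epsilon$, so a large order accepts them. For $M_1$, take $\lambda=L/a$. By (L2) and joint convexity of $\int P^\alpha Q^{1-\alpha}$,

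$$e^{\lambda d_{M_1}(\alpha)}\le1+p'e^{\lambda a}\le1+1/B.$$

So $B$ copies have total divergence at most $a/L$. For small $\delta$, this is below the capacity $\epsilon-a$.

By (L1), $\mathrm{SL}(a',p)$ has $\lambda d(\alpha)\ge\lambda a'+\log(p/2)$. The workloads in (ii) and (iii) therefore both satisfy, uniformly in $\lambda$,

$$\lambda\sum d(\alpha)\ge\lambda(1+\rho)a-L-O(1).$$

Acceptance requires $0\le\lambda\sum d(\alpha)\le\lambda\kappa\epsilon-L+\log C$. This forces both $\lambda=\Omega(L)$ and $\lambda((1+\rho)a-\kappa\epsilon)=O(1)$, which is impossible for small $\delta$. ∎

### A.5 Proof of Property 7

A one-task instance excludes efficiency above 1. So suppose that $\rho_1$ is attainable, with $(\kappa-\tau)_+<\rho_1\le1$ and constants $\beta,C$. Choose $\rho\in((\kappa-\tau)_+,\rho_1)$ and take $r$ from Property 5. Choose an integer $R>r$, and then $\zeta>0$, so that

$$\rho_2:=\frac{\rho}{1-r/R}+4R\zeta<\rho_1.$$

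**Label cover.** An instance is a biregular bipartite graph $(U,V,E)$ with a map $\phi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies an edge if $\phi_{uv}$ sends the label of $u$ to the label of $v$. For every $\zeta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a $\zeta$ fraction. The degrees and alphabet sizes are bounded in terms of $\zeta$ alone [3, 13, 26].

**Construction.** For each $(u,x)\in U\times\Sigma_U$, create $B$ identical unit-weight tasks. Their *color* at a neighbor $v$ of $u$ is $\phi_{uv}(x)$. Create two kinds of blocks:

1. For each $u$, one block on which all tasks of $u$ run $M_0$.
2. For each edge $(u,v)$ and each sequence $(u_1,x_1),\dots,(u_r,x_r)$ with every $u_t$ adjacent to $v$ and with $r$ distinct colors at $v$, one block. On it, the tasks of $(u_t,x_t)$ run $M_t$. The tasks of $u$ whose color at $v$ is none of these $r$ colors run $M_0$.

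The sparsity $s$ is bounded in terms of $\zeta$ and $r$. Fix $B\ge\log(2s)/\beta$, and then fix $\delta$ small enough for Property 5. The instance is $B$-small, has polynomial size, and uses $r+1$ fixed mechanisms.

**Satisfiable instances.** Schedule the tasks matching a satisfying labeling. At each $v$, all scheduled tasks have the same color. Every block thus holds at most $B$ copies of a single mechanism. By Property 5(i), $\mathrm{OPT}\ge B|U|$.

**Instances of value at most $\zeta$.** Take any schedule accepted at $(\kappa\epsilon,C\delta)$, and let $n_u$ count its tasks from $u$. Property 5(iii) gives $n_u<4B$. Call $v$ *crowded* if scheduled tasks show at least $R$ colors at $v$.

Suppose $u$ has a crowded neighbor $v$. Among the colors shown at $v$, choose the $r$ carrying the fewest scheduled tasks of $u$. Together they carry at most $(r/R)n_u$ of them. Choose a scheduled representative $(u_t,x_t)$ of each of these colors. The corresponding block holds $M_1,\dots,M_r$ and at least $(1-r/R)n_u$ copies of $M_0$. By Property 5(ii), $n_u<\rho B/(1-r/R)$.

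Let $U'$ be the set of vertices with $n_u>0$ and no crowded neighbor. Label each of them with one of its scheduled labels. Label each $v$ with a uniformly random color shown there, and label any remaining vertices arbitrarily. Every edge at $U'$ is satisfied with probability at least $1/R$. By regularity, $|U'|\le R\zeta|U|$. The schedule therefore has weight at most $\rho_2B|U|$.

On satisfiable instances, the scheduler's weight has mean at least $\rho_1B|U|$ and is always at most $4B|U|$. It therefore exceeds $\rho_2B|U|$ with constant probability. On instances of value at most $\zeta$ it never does. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.6 Proof of Property 8

Take $\rho_1,\beta,C,\rho,r$ as in A.5, and choose $\xi\in(0,1)$ with $\rho/(1-\xi)<\rho_1$. Let $B$ be large and put $N=B^{2B}$. There will be $N$ task types and $m$ blocks. A task of type $g$ has weight 1 and runs $M_{\chi_g(j)}$ on block $j$.

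**Choosing the types.** We need the following condition. For any distinct types $g_1,\dots,g_r,g$, the set

$$I=\{j:\chi_{g_t}(j)=t\text{ for }t=1,\dots,r\}$$

is nonempty, and $\chi_g=0$ on more than a $1-\xi$ fraction of it.

Choose all $\chi_g(j)$ independently, equal to each of $1,\dots,r$ with probability $\xi/(2r)$ and to 0 otherwise. For a fixed tuple of types, consider the variables

$$\mathbf 1_{j\in I}\big(\mathbf 1_{\chi_g(j)=0}-(1-\xi)\big),\qquad j=1,\dots,m.$$

They are independent, lie in $[-1,1]$, and have mean $(\xi/2r)^r\,\xi/2>0$. The condition holds for this tuple when their sum is positive. By Hoeffding's inequality [9] and a union bound over at most $N^{r+1}$ tuples, suitable types exist with $m=O(\log N)=O(B\log B)$.

For large $B$ we thus have $\log(2m)\le\beta B$. Choose $\delta$ small enough for Property 5.

**The optimum.** Draw $N$ tasks with independent uniform types. With probability $1-o(1)$, some type appears at least $\log N/\log\log N\ge B$ times [24]. By Property 5(i), $\mathbb E[\mathrm{OPT}]\ge(1-o(1))B$.

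**The scheduler.** Let $g_1,\dots,g_r$ be the first $r$ distinct types it accepts, or all accepted types if there are fewer. After the first acceptance of $g_t$, the expected number of later arrivals of that type is at most 1. These types therefore contribute at most $2r$ in expectation.

Let $n'$ count the other accepted tasks, and suppose $n'>0$. Averaging over $I$ gives a block that holds $M_1,\dots,M_r$ and at least $(1-\xi)n'$ copies of $M_0$. By Property 5(ii), $n'<\rho B/(1-\xi)$. For large $B$, the expected weight is thus at most

$$2r+\frac{\rho B}{1-\xi}<\rho_1\,\mathbb E[\mathrm{OPT}].$$

Given the multiset of tasks, their order is uniformly random. So on some fixed instance in random order, the scheduler obtains less than $\rho_1\cdot\mathrm{OPT}$ in expectation. This contradicts the attainability of $\rho_1$. ∎
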